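# Generic Identifiability of the Scales in Scaled Predictor Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaled predictor envelopes (Cook and Su, 2016) estimate the units in which a regression has few partial least squares components. We ask whether the data determine those units. Suppose there are $r$ responses, $p$ predictors in $q\ge2$ scaling groups, and $u$ components in the true units, with $1\le u<p$. We show that, for almost all parameter values, every other choice of units needs at least $p-(q-1)/\min(u,r)$ components. The scales are globally identified for almost all parameter values if and only if $u\le r$ or $r(p-u)\ge q$. With fixed dimensions and finite fourth moments, again for almost all parameter values, the normal-likelihood scale estimator exists with probability tending to one and is $\sqrt n$-consistent for every fitted dimension that is at least $u$ and below this bound. The same mechanism gives an identifiability criterion for analytically parameterized models that are invariant under rotations and dilations. It contains the theorem of Bekker and ten Berge on factor analysis as a special case.

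**Keywords:** Envelope model, Factor analysis, Global identifiability, Partial least squares, Scale invariance.

## 1. Introduction

Our setting is the linear regression
$$Y=\mu_Y+\beta^T(X-\mu_X)+\varepsilon \tag{1}$$
of a response $Y\in\mathbb R^r$ on a random predictor $X\in\mathbb R^p$, where $(X,Y)$ has a positive definite covariance matrix. We write $\Sigma=\mathrm{var}(X)$ and $C=\mathrm{cov}(X,Y)=\Sigma\beta$. The dimensions $p$ and $r$ are fixed.

### 1.1. Scaled predictor envelopes

The predictor envelope is the smallest $\Sigma$-invariant subspace containing $\mathrm{span}(\beta)$, or equivalently $\mathrm{span}(C)$. Its dimension is the population number of partial least squares (PLS) components (Cook et al., 2013), and it depends on the units of the predictors. Cook and Su (2016) therefore made the units a parameter. Their scaled predictor envelope (SPE) model is
$$\beta=\Lambda^{-1}\Gamma\eta,\qquad \Sigma=\Lambda(\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T)\Lambda, \tag{2}$$
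where $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $u$ columns, and $\Omega,\Omega_0>0$. The predictors fall into $q$ prescribed groups. The matrix $\Lambda$ belongs to the set $\mathcal T$ of positive diagonal matrices that are constant within groups and have first diagonal element 1. Cook and Su use the model when $u<u_0=\lceil p-(q-1)/r\rceil$, that is, when $r(p-u)\ge q$.

### 1.2. Identifiability

Model (2) says that some system of units makes the regression simple. Could a quite different system make it equally simple, or nearly so? Cook and Su observed that their objective function is sometimes flat in $\Lambda$, and they based their theory on $\beta$ and $\Sigma$. Yet their simulations recover $\Lambda$ accurately. To our knowledge the question has not been settled, either for (2) or for scaled response envelopes (Cook and Su, 2013). It must be answered before the fitted scales and components can be interpreted.

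The closest precedent is factor analysis. Shapiro (1985) proved generic local identifiability below the Ledermann bound and conjectured the global statement, which Bekker and ten Berge (1997) proved. Stanton et al. (2024) and Sturma et al. (2025) give sufficient conditions for multi-channel and sparse factor models. These results use the low rank of the covariance matrix after a diagonal part is removed. No such structure is available in (2), because $\Omega_0$ is unrestricted.

We use rotation invariance instead. If a model held in two systems of units, it would be preserved by two different rotation groups, and together these move a distribution in too many directions. Comparing tangent directions at two preimages of a generic point is a familiar device in rigidity theory (Connelly, 2005) and in the study of secant varieties (Chiantini and Ciliberto, 2006). Section 2 applies it to SPE, and Section 3 treats general rotation invariant models. Proofs are in the Appendix.

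## 2. Identifying the Scales

### 2.1. Formulation

Assume $2\le q\le p$ and $1\le u<p$, and put $d=\min(u,r)$. Let $\mathcal X$ be the set of pairs $x=(\Sigma,C)$ with $\Sigma>0$. The transformation $X\mapsto gX$ acts on it by
$$g\cdot x=(g\Sigma g^T,\ gC).$$

Let $\mathcal M_w\subseteq\mathcal X$ be the set on which the envelope has dimension at most $w$. Equivalently, $\Sigma$ has $p-w$ orthonormal eigenvectors orthogonal to the columns of $C$. This set is closed in $\mathcal X$ and invariant under orthogonal matrices. The SPE model of dimension $w$ is $\mathcal T\cdot\mathcal M_w$. We use $u$ for the true dimension and $w$ for a fitted one.

Nothing is lost by taking $\Omega$ and $\Omega_0$ diagonal. Let
$$\theta=(O,\omega,\xi)\in\Theta=SO(p)\times(0,\infty)^p\times\mathbb R^{u\times r},\qquad x(\theta)=\big(O\,\mathrm{diag}(\omega)O^T,\ \Gamma\xi\big).$$
Here $O=(\Gamma,\Gamma_0)=(v_1,\dots,v_p)$, $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_u)$ and $\xi=\Omega\eta$. The true moments are $x_0=\Lambda_0\cdot x(\theta)$, with $\Lambda_0\in\mathcal T$.

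"Almost every $\theta$" refers to the product of Haar and Lebesgue measures. The exceptional sets below do not depend on $\Lambda_0$. We write $u(\Lambda)$ for the envelope dimension of the regression of $Y$ on $\Lambda^{-1}X$. For almost every $\theta$, $u(\Lambda_0)=u$ and $\mathrm{rank}(\beta)=d$.

### 2.2. Separation of the true units

Consider the following condition on the fitted dimension:
$$d(p-w)\ge q\qquad\text{or}\qquad w=u\le r. \tag{3}$$

**Proposition 2.1** *For almost every $\theta$, the following hold.*

*(a) Every $\Lambda\in\mathcal T$ other than $\Lambda_0$ satisfies*
$$u(\Lambda)\ge p-(q-1)/d. \tag{4}$$

*(b) Suppose $w$ satisfies (3). If $\Lambda_n\in\mathcal T$, $x_n\in\Lambda_n\cdot\mathcal M_w$ and $x_n\to x_0$, then $\Lambda_n\to\Lambda_0$.*

Part (a) holds for all $\Lambda$ simultaneously, so it covers scales chosen with full knowledge of the distribution. For example, take $p=22$, $q=3$, $r=6$ and $u=4$. The true units need four components, and all other units in $\mathcal T$ need all 22.

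Part (b) does not assume that $\Lambda_n$ is bounded. It shows that the true moments cannot be approached by sending some scales to zero or infinity.

Applying part (a) to each of the finitely many groupings gives a statement that needs no prescribed groups.

**Corollary 2.2** *For almost every $\theta$, every positive diagonal $\Lambda$ for which $\Lambda\Lambda_0^{-1}$ has $k\ge2$ distinct diagonal elements satisfies $u(\Lambda)\ge p-(k-1)/d$.*

In particular, when $d\ge2$, multiplying any nonempty proper subset of the correctly scaled predictors by any common positive factor other than 1 generically removes all exact dimension reduction.

### 2.3. The identifiability threshold

The next proposition describes what happens outside condition (3).

**Proposition 2.3** *(a) Suppose $u\le w<p$ and $d(p-w)<q-1$. For almost every $\theta$, there is a smooth submanifold of $\mathcal T$ through $\Lambda_0$, of dimension $q-1-d(p-w)$, on which $u(\Lambda)\le w$.*

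*(b) Suppose $u>r$ and $r(p-u)=q-1$. For $\theta$ in a set of positive measure, at least $\binom{p-r}{u-r}$ distinct matrices $\Lambda\in\mathcal T$ satisfy $u(\Lambda)=u$.*

By part (a), the bound (4), rounded up, is attained whenever it is not an integer and its ceiling is at least $u$. Part (b) shows how badly identifiability can fail at the threshold. With $p=q=21$, $r=2$ and $u=11$, a set of regressions of positive measure has at least 92,378 systems of units that fit exactly.

Propositions 2.1 and 2.3 cover all cases with $w=u$.

**Corollary 2.4** *The matrix $\Lambda_0$ is the only element of $\mathcal T$ with $u(\Lambda)\le u$, for almost every $\theta$, if and only if $u\le r$ or $r(p-u)\ge q$.*

Thus the scales and the envelope are generically identified throughout the range $u<u_0$. The results so far concern only a positive definite matrix and a rectangular one. They therefore apply also to scaled response envelopes, with $x=(\Sigma_{Y|X},\beta^T)$ and the roles of $p$ and $r$ exchanged.

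### 2.4. Consistency and asymptotic variance

Let $\widehat\Lambda$ be the scale component of a global maximizer of the normal likelihood under the SPE model of dimension $w$. For $j>u$, define
$$B_j=\Gamma(\Omega-\omega_jI_u)^{-1}\xi,\qquad \Psi_j=\mathrm{var}(Y-B_j^T\Lambda_0^{-1}X).$$
Let $\mathcal D=\{\log\Lambda:\Lambda\in\mathcal T\}$, a linear space of dimension $q-1$.

**Proposition 2.5** *Suppose the observations are independent and identically distributed with finite fourth moments, and that $w\ge u$ satisfies (3). For almost every $\theta$, the following hold.*

*(a) With probability tending to one the likelihood attains its maximum, and $\widehat\Lambda-\Lambda_0=O_p(n^{-1/2})$ uniformly over the maximizers.*

*(b) If $w=u$, then $\widehat\Lambda$ is unique with probability tending to one, and $\sqrt n(\log\widehat\Lambda-\log\Lambda_0)$ is asymptotically normal with mean zero. If $(X,Y)$ is normal, the inverse of the asymptotic covariance is the quadratic form*
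$$\Delta\mapsto 4\sum_{j>u}\omega_j\,v_j^T\Delta B_j\Psi_j^{-1}B_j^T\Delta v_j,\qquad \Delta\in\mathcal D. \tag{5}$$

The dimension therefore need not be chosen correctly for the units to be recovered. The tolerance for overestimation is governed by the rank $d$, which may be much smaller than $r$.

The dimensions in the two simulation designs of Cook and Su (2016) illustrate this. Both have $p=q=10$, $r=8$ and $u_0=9$. For generic parameters with $u=5$, the scales are consistently estimated at each of $w=5,\dots,8$. With $u=1$ they are consistently estimated at $w=1$, but at $w=2$ a whole curve of scales already fits the population exactly. This is one source of flat directions in the objective function.

## 3. Rotation Invariant Models

Uniqueness at the correct dimension is an instance of a general principle. Let $\mathcal V$ be a finite-dimensional real vector space on which invertible $p\times p$ matrices act by a smooth linear representation. An element of $\mathcal V$ could be any finite list of means, covariance matrices, regression coefficients and higher moments.

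**Proposition 3.1** *Let $\mathcal M=x(\Theta)\subseteq\mathcal V$, where now $\Theta$ is any connected real analytic manifold and $x$ is analytic. Assume that*

*(i) $cR\cdot\mathcal M=\mathcal M$ for every $c>0$ and every orthogonal $R$;*

*(ii) some polynomial vanishes on $\mathcal T\cdot\mathcal M$ but, for some invertible $g$, does not vanish identically on $g\cdot\mathcal M$.*

*Then, for almost every $\theta$ and every $\Lambda_0\in\mathcal T$, the only $\Lambda\in\mathcal T$ with $\Lambda_0\cdot x(\theta)\in\Lambda\cdot\mathcal M$ is $\Lambda_0$.*

For a semialgebraic model, (ii) holds whenever the scaled model has smaller dimension than the model obtained by allowing all invertible linear transformations. A parameter count then proves global identifiability, with no Jacobian calculation. For example, we can treat every pattern of eigenvalue multiplicities at once.

**Corollary 3.2** *Let $\Sigma=\Lambda_0O\,\mathrm{bdiag}(\omega_1I_{m_1},\dots,\omega_sI_{m_s})O^T\Lambda_0$, with $\Lambda_0\in\mathcal T$, $O\in SO(p)$, $\omega_i>0$ and prescribed $m_i$. If*
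$$\sum_{i=1}^s\{m_i(m_i+1)/2-1\}\ge q,$$
*then $\Sigma$ determines $\Lambda_0$ for almost every $(O,\omega)$.*

Factor analysis with $k$ factors has $q=p$ and multiplicities $(1,\dots,1,p-k)$. The condition becomes $(p-k)^2>p+k$, and we recover the theorem of Bekker and ten Berge (1997).

## 4. Discussion

The restriction to almost every parameter cannot be removed from Proposition 2.1. If $\Omega$ and $\Omega_0$ are multiples of the identity and only predictor $i$ is rescaled, then $\mathrm{span}(\Gamma,e_i)$ remains invariant and $u(\Lambda)\le u+1$. Our asymptotic statements are pointwise and concern global maximizers. They do not show that a particular algorithm finds one. We also make no consistency claim in the borderline case $w>u$, $d(p-w)=q-1$.

Proposition 3.1 does not extend from diagonal to block diagonal transformations. Consider one factor and two blocks of two variables, with an arbitrary error covariance in each block. The constraint $\det\Sigma_{12}=0$ holds, and some linear transformations break it. Nevertheless the loadings $(l_1,l_2)$ can be replaced by $(cl_1,l_2/c)$ for $c$ near 1, with the error blocks absorbing the change.

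## Appendix

### A. Preliminaries

We use two sets of standard facts.

First, a nonzero analytic function on a connected analytic manifold vanishes only on a null set. Hence a matrix whose entries are polynomial in $\theta$ has its maximal rank almost everywhere.

Second, we use the following properties of semialgebraic sets and maps (Bochnak et al., 1998, Sections 2.8 and 9.3).

- Taking closures or images does not increase dimension.
- If a map $A\to B$ has fibers of dimension at most $k$, then $\dim A\le\dim B+k$. Equality holds if the map is onto and all fibers have dimension $k$.
- A subset of lower dimension in a manifold is null. In Euclidean space it lies in the zero set of a nonzero polynomial.

Since $\mathcal T$ is a group and the likelihood is equivariant, we take $\Lambda_0=I$. We write $\lambda_i$ for the $i$th diagonal element of $\Lambda$, and $E_{ij}=e_ie_j^T$. The definition of $\mathcal M_w$ shows that $(\Sigma,C)\in\Lambda\cdot\mathcal M_w$ if and only if there are $p-w$ linearly independent vectors $v$, each with its own $\nu$, satisfying
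$$\Sigma v=\nu\Lambda^2v,\qquad C^Tv=0. \tag{6}$$

### B. Proof of Proposition 2.1

If (4) fails for $\Lambda$, then $w=u(\Lambda)$ satisfies $d(p-w)\ge q$. Part (a) therefore follows from part (b) applied to a constant sequence.

Deleting columns of $C$ preserves (6). To prove (b) we may thus keep only the first $d$ columns and assume $r=d\le u$.

**The case $w=u=d$.** Write $x_n=(\Sigma_n,C_n)$. For almost every $\theta$, $C_n$ eventually has rank $u$. Then $\mathrm{span}(\Lambda_n^{-1}C_n)$ is invariant under $\Lambda_n^{-1}\Sigma_n\Lambda_n^{-1}$, so $\mathrm{span}(\Sigma_n^{-1}C_n)=\mathrm{span}(\Lambda_n^{-2}C_n)$. Consequently
$$P_n:=C_n(C_n^T\Sigma_n^{-1}C_n)^{-1}C_n^T\Sigma_n^{-1}=C_n(C_n^T\Lambda_n^{-2}C_n)^{-1}C_n^T\Lambda_n^{-2}.$$
Thus $P_n\Lambda_n^2$ is symmetric, which gives $(P_n)_{1i}\lambda_{n,i}^2=(P_n)_{i1}$. Also $P_n\to\Gamma\Gamma^T$, and this symmetric matrix has no zero entry for almost every $O$. Hence $\Lambda_n\to I$.

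From now on $d(p-w)\ge q$.

**Step 1: compactifying the scales.** Define $\tau(\Lambda)$ by $\tau_{ij}=\lambda_i^2/(\lambda_i^2+\lambda_j^2)$. Let $\mathcal W$ be the closure in $[0,1]^{p\times p}\times\mathcal X$ of
$$\{(\tau(\Lambda),\Lambda\cdot x):\Lambda\in\mathcal T,\ x\in\mathcal M_w\}.$$
Put $N=\dim\mathcal X=p(p+1)/2+pd$. The parameterization in Section 2.1, with $w$ in place of $u$, gives $\dim\mathcal M_w\le p(p+1)/2+wd$. Therefore
$$\dim\mathcal W\le N-d(p-w)+q-1<N. \tag{7}$$

For $(\tau,x)\in\mathcal W$ we have $\tau_{ij}+\tau_{ji}=1$. Write $i\sim j$ if $\tau_{ij}=1/2$. This means that $\lambda_i/\lambda_j\to1$ along an approximating sequence, so it is an equivalence relation. Call the resulting partition $\pi(\tau)$.

If $\Lambda_n\not\to I$, a subsequence of $\tau(\Lambda_n)$ converges to some $\tau$ with $(\tau,x(\theta))\in\mathcal W$ and with at least two blocks in $\pi(\tau)$. It suffices to fix a partition $\pi$ with at least two blocks and show that
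$$\Theta_\pi=\{\theta:(\tau,x(\theta))\in\mathcal W\text{ for some }\tau\text{ with }\pi(\tau)=\pi\}$$
is null. Let $t\ge1$ be the number of indices outside a largest block of $\pi$. Steps 2 and 3 treat $t\ge d$, and Step 4 treats $t<d$.

**Step 2: a spanning property.** Write $A*x=(A\Sigma+\Sigma A^T,AC)$ for the derivative of the action.

**Lemma B.1** *If $t\ge d$, then for almost every $\theta$ the image of the derivative of $x(\cdot)$ at $\theta$ and the vectors $E_{ij}*x(\theta)$, $i\not\sim j$, together span the tangent space of $\mathcal X$.*

*Proof.* Suppose the $\omega_i$ are distinct. The image of the derivative contains
$$K*x\quad(K^T=-K),\qquad (\Gamma A\Gamma^T+\Gamma_0A_0\Gamma_0^T,\ \Gamma M), \tag{8}$$
for all symmetric $A,A_0$ and all $M$. Indeed, varying $O$, $\omega$ and $\xi$ gives the first family, the diagonal parts of $A,A_0$, and $M$. The off-diagonal parts come from $K=v_av_b^T-v_bv_a^T$ with $a,b\le u$ or $a,b>u$.

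The vectors (8) and $E_{ij}*x$ are polynomial in $\theta$. It is therefore enough to show that they span at one point of $\Theta$, where ties in $\omega$ are allowed.

Take $\Sigma=I+P$ with $P=\Gamma\Gamma^T$. Let $C$ have orthonormal columns spanning a $d$-dimensional subspace $\mathcal C$, chosen below, and take any $\Gamma$ whose span contains $\mathcal C$. Suppose $(H,Z)$, with $H$ symmetric, is orthogonal to all the vectors in question.

The second family in (8) gives $PZ=0$ and $H=F+F^T$, where $F=(I-P)HP$. Next,
$$\langle(H,Z),A*x\rangle=\mathrm{tr}(A^TG),\qquad G=2H\Sigma+ZC^T=4F+2F^T+ZC^T.$$
So $G$ is symmetric, and $G_{ij}=0$ whenever $i\not\sim j$. Symmetry forces $2F=-ZC^T$, and hence $G=-(ZC^T+CZ^T)$. Thus $G$ maps $\mathcal C$ into $\mathcal C^\perp$ and $\mathcal C^\perp$ into $\mathcal C$. We choose $\mathcal C$ so that these properties force $G=0$. This gives $Z=-GC=0$ and $H=0$, as required.

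Let $k=\min(d,p-d)$. List the indices block by block, and for $a\le k$ let $i_a$ and $j_a$ occupy positions $a$ and $p-k+a$. These pairs are disjoint. Also $i_a\not\sim j_a$, since every block has at most $p-t\le p-k$ elements. Put
$$s_a=a+1,\qquad c_a=e_{i_a}+s_ae_{j_a},\qquad \mathcal S=\mathrm{span}(c_1,\dots,c_k).$$
Take $\mathcal C=\mathcal S$ if $k=d$, and $\mathcal C=\mathcal S^\perp$ otherwise. In either case $G=\sum_a(z_ac_a^T+c_az_a^T)$ with $z_a\in\mathcal S^\perp$.

If $l$ is an unpaired index, then $G_{li_a}=(z_a)_l$ and $G_{lj_a}=s_a(z_a)_l$. At least one of these vanishes, so $(z_a)_l=0$. It follows that $z_a=\sum_b\zeta_{ab}(-s_be_{i_b}+e_{j_b})$. The submatrix of $G$ with rows $(i_a,j_a)$ and columns $(i_b,j_b)$ is
$$\zeta_{ab}\begin{pmatrix}-s_b&1\\-s_as_b&s_a\end{pmatrix}+\zeta_{ba}\begin{pmatrix}-s_a&-s_as_b\\1&s_b\end{pmatrix}.$$
If $i_a\sim i_b$ or $j_a\sim j_b$, both off-diagonal entries vanish, and $s_as_b>1$ gives $\zeta_{ab}=\zeta_{ba}=0$. Otherwise $a\ne b$ and both diagonal entries vanish, and $s_a^2\ne s_b^2$ gives the same conclusion. Hence $G=0$. ∎

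**Step 3: the case $t\ge d$.** Let $\ell=p(p-1)/2$, and define
$$K(\alpha,\tau)=\sum_{i<j}\alpha_{ij}(\tau_{ij}E_{ij}-\tau_{ji}E_{ji}),\qquad g(\alpha,\tau)=(I-K)^{-1}(I+K).$$
Here $\alpha$ ranges over an open ball $\mathcal A\subset\mathbb R^\ell$ about 0, small enough that $\|K\|<1$ for all $\tau$.

If $\tau=\tau(\Lambda)$, then $\Lambda^{-1}K\Lambda$ is skew-symmetric. So $\Lambda^{-1}g\Lambda$ is orthogonal and $g$ preserves $\Lambda\cdot\mathcal M_w$. By continuity,
$$(\tau,x)\in\mathcal W\quad\Longrightarrow\quad(\tau,g(\alpha,\tau)\cdot x)\in\mathcal W. \tag{9}$$

Put $\phi_\tau(\alpha,\theta)=g(\alpha,\tau)\cdot x(\theta)$. The image of its derivative at $(0,\theta)$ contains both $(E_{ij}-E_{ji})*x$ and $(\tau_{ij}E_{ij}-\tau_{ji}E_{ji})*x$. For $i\not\sim j$ it therefore contains $E_{ij}*x$. By Lemma B.1, outside one null set of $\theta$ this derivative is onto for every $\tau$ with $\pi(\tau)=\pi$.

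Let $\mathcal I$ be the set of $(\tau,\theta)$ such that $(\tau,x(\theta))\in\mathcal W$ and the derivative of $\phi_\tau$ at $(0,\theta)$ is onto. Let $\mathcal U\subseteq\mathcal A\times\mathcal I$ be the set where the derivative of $\phi_\tau$ at $(\alpha,\theta)$ is onto. Both sets are semialgebraic, and we may assume they are nonempty. Each fiber of $\mathcal U$ over $\mathcal I$ is an open set containing 0, so $\dim\mathcal U=\ell+\dim\mathcal I$.

By (9), the map $(\alpha,\tau,\theta)\mapsto(\tau,\phi_\tau(\alpha,\theta))$ sends $\mathcal U$ into $\mathcal W$. Each of its fibers has $\tau$ fixed and lies in a level set of a submersion, so has dimension at most $\ell+\dim\Theta-N$. With (7), this gives
$$\dim\mathcal I\le\dim\mathcal W+\dim\Theta-N<\dim\Theta.$$
The projection of $\mathcal I$ to $\Theta$ is null, and therefore so is $\Theta_\pi$.

**Step 4: the case $t<d$.** Let $\mathcal R$ be the $t$-dimensional space of vectors that vanish on the chosen largest block. For almost every $(O,\omega)$, the $\omega_i$ are distinct, $O$ has no zero entry, and $\Gamma^T$ is injective on $\mathcal R$. Fix such a pair, and suppose $\theta=(O,\omega,\xi)\in\Theta_\pi$.

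Since $w<p$, we can take a limit of unit vectors satisfying (6). This gives a unit vector $v$ with $C^Tv=0$ and
$$\tau_{ji}(\Sigma v)_iv_j=\tau_{ij}(\Sigma v)_jv_i\quad\text{for all }i,j, \tag{10}$$
where the subscripts on $v$ here denote coordinates. By (10), the restrictions of $\Sigma v$ and $v$ to the largest block are linearly dependent. So $y=(a\Sigma-bI)v\in\mathcal R$ for some $(a,b)\ne(0,0)$.

If $y=0$, then $v$ is an eigenvector of $\Sigma$ and has no zero coordinate. Then (10) gives $\tau_{ij}=1/2$ for all $i,j$, a contradiction. Hence $\Gamma^Ty\ne0$, and $h=\Gamma^Tv$ satisfies
$$h\ne0,\qquad (a\Omega-bI_u)h\in\Gamma^T\mathcal R,\qquad \xi^Th=0.$$

For each ratio $a:b$, the middle condition defines a subspace of dimension at most $t$, except for $u$ ratios where the dimension is at most $t+1$. The possible directions of $h$ thus lie in a set of dimension at most $t$ that does not depend on $\xi$. Each direction imposes $d$ independent linear conditions on $\xi$. The exceptional $\xi$ form a set of dimension at most $ud-d+t<ud$, and Fubini's theorem completes the proof. ∎

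### C. Proof of Proposition 2.3

We return to general $r$. Suppose the $\omega_i$ are distinct, and write $\Lambda=e^\Delta$. For $(\Delta,x)$ near $(0,x(\theta))$, the equation $\Sigma v=\nu\Lambda^2v$ has simple eigenvalues and smooth unit eigenvectors $v_j(\Delta,x)$ extending $v_j$. Put $f_j(\Delta,x)=C^Tv_j(\Delta,x)$ and $f_J=(f_j)_{j\in J}$.

For $j>u$, differentiating the eigenvector equation at $(0,x(\theta))$ and multiplying by $\Gamma^T$ gives
$$(\Omega-\omega_jI_u)\Gamma^T\dot v_j=\Gamma^T(2\omega_j\dot\Delta-\dot\Sigma)v_j.$$
Therefore
$$\dot f_j=2\omega_jB_j^T\dot\Delta v_j+(\dot C^T-B_j^T\dot\Sigma)v_j. \tag{11}$$

**Lemma C.1** *For almost every $\theta$ and every nonempty $J\subseteq\{u+1,\dots,p\}$, the derivative $\partial_\Delta f_J$ at $(0,x(\theta))$ has rank $k=\min(q-1,d|J|)$. The same holds if only the first $d$ responses are used.*

*Proof.* The upper bound follows from $\mathrm{rank}(B_j)\le d$. For the lower bound, use the first $d$ responses. After clearing the denominators $\omega_a-\omega_j$, $a\le u<j$, the first term of (11) is polynomial in $\theta$. So it suffices to find one example with $\omega=(2,\dots,2,1,\dots,1)$. There the map is $\Delta\mapsto2C^T\Delta V_J$, where $V_J=(v_j)_{j\in J}$.

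By repeated splitting, partition a $d\times|J|$ array into $k$ nonempty rectangles, with indicator matrices $a_ib_i^T$, $i=1,\dots,k$. Put $a_0=-1_d$ and $b_0=1_{|J|}$, so that $\sum_{i=0}^ka_ib_i^T=0$. Choose predictors from $k+1$ different groups, the one labeled 0 from the first group. Let $C_*$ and $V_*$ have rows $a_i^T$ and $b_i^T$ at these predictors, and zero rows elsewhere.

Then $C_*^TV_*=0$, and $\Delta\mapsto C_*^T\Delta V_*$ has rank $k$. Choose $O$ with $\mathrm{span}(C_*)\subseteq\mathrm{span}(\Gamma)$ and $\mathrm{span}(V_*)\subseteq\mathrm{span}(V_J)$, and take $\xi=\Gamma^TC_*$. This is the required example. ∎

*Part (a).* For almost every $\theta$, the first $d$ columns of $C$ span its column space, so we may discard the others. Choose $J$ with $|J|=p-w$. By Lemma C.1, $f_J(\cdot,x(\theta))$ is a submersion at 0. Its zero set is locally a manifold of the stated dimension, and (6) gives $u(\Lambda)\le w$ on it.

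*Part (b).* Let $x_*$ be a point of the model with envelope dimension $r$ at which Lemma C.1 holds. For each $J\subseteq\{r+1,\dots,p\}$ with $|J|=p-u$, the derivative $\partial_\Delta f_J$ is bijective. The implicit function theorem gives, for all $x$ near $x_*$, a matrix $\Lambda_J(x)\in\mathcal T$ at which $f_J=0$.

Padding the coefficient matrix with zero rows shows that $x_*=x(\theta_*)$ for a parameter $\theta_*$ of the model with dimension $u$. Hence $u(\Lambda_J)\le u$ for all $\theta$ near $\theta_*$.

For almost every such $\theta$ we have $u(I)=u$, and (4) gives $u(\Lambda)\ge u$ for all other $\Lambda$. So $u(\Lambda_J)=u$. If $\Lambda_J=\Lambda_{J'}$ with $J\ne J'$, then (6) has $|J\cup J'|>p-u$ independent solutions, which is impossible. There are $\binom{p-r}{u-r}$ choices of $J$. ∎

### D. Proof of Proposition 2.5

Let $\Xi_0$ and $S$ be the population and sample covariance matrices of $(X,Y)$. Let $\mathcal K$ be the set of positive definite joint covariance matrices whose blocks $(\Sigma,C)$ lie in $\mathcal T\cdot\mathcal M_w$. Maximizing the likelihood amounts to minimizing
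$$F(S,\Xi)=\sum_i(\mu_i-\log\mu_i-1)$$
over $\Xi\in\mathcal K$, where the $\mu_i$ are the eigenvalues of $\Xi^{-1}S$.

*Part (a).* Since $S-\Xi_0=O_p(n^{-1/2})$, we have $F(S,\Xi_0)=O_p(n^{-1})$. Hence all $\Xi$ with $F(S,\Xi)\le F(S,\Xi_0)$ are within $O_p(n^{-1/2})$ of $\Xi_0$, uniformly.

By Proposition 2.1(b), all representations of points of $\mathcal K$ near $\Xi_0$ have $\Lambda$ near $I$. As $\mathcal M_w$ is closed, $\mathcal K$ meets a small closed ball about $\Xi_0$ in a compact set. The minimum is therefore attained with probability tending to one, and $\widehat\Delta=\log\widehat\Lambda\to0$ in probability, uniformly over minimizers.

For almost every $\theta$ the rows of $\xi$ are nonzero, so $f_j(0,x_0)\ne0$ for $j\le u$. By (6), with probability tending to one the fitted moments $\widehat x$ satisfy $f_J(\widehat\Delta,\widehat x)=0$ for some $J\subseteq\{u+1,\dots,p\}$ of size $p-w$.

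Condition (3) implies $d(p-w)\ge q-1$; in its second case this follows from $u(p-u)\ge p-1$. So each $\partial_\Delta f_J$ is injective by Lemma C.1. The expansion
$$0=\partial_\Delta f_J[\widehat\Delta]+O\big(\|\widehat x-x_0\|+\|\widehat\Delta\|^2\big)$$
now gives $\widehat\Delta=O_p(n^{-1/2})$.

*Part (b).* Here $J=\{u+1,\dots,p\}$. Write $f=f_J$, viewed as a function of $(\Delta,\Xi)$. Its derivative in $C$ is onto by (11), so $\{f=0\}$ is locally a manifold. The projection of this manifold to $\Xi$ is an immersion, because $\partial_\Delta f$ is injective.

Proposition 2.1(b) excludes representations with $\Delta$ away from 0. Thus, near $\Xi_0$, $\mathcal K$ is an embedded manifold on which $\Delta$ is a smooth function. The restriction of $F(\Xi_0,\cdot)$ to it has a nondegenerate minimum at $\Xi_0$. For $S$ near $\Xi_0$ the minimizer is therefore unique and smooth in $S$, and the delta method gives asymptotic normality.

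Under normality, the Hessian of $F$ is proportional to the inverse asymptotic covariance of $Z=\sqrt n(S-\Xi_0)$. To first order, the estimator minimizes the distance from $Z$ to $\dot\Xi$ in this metric, subject to $\partial_\Delta f[\Delta]+\partial_\Xi f[\dot\Xi]=0$. Eliminating $\dot\Xi$ leaves the generalized least squares criterion
$$\big\|\partial_\Delta f[\Delta]+\partial_\Xi f[Z]\big\|^2_{U^{-1}},$$
where $U$ is the asymptotic covariance of $\partial_\Xi f[Z]$. The inverse asymptotic covariance of $\sqrt n\,\widehat\Delta$ is then $(\partial_\Delta f)^TU^{-1}\partial_\Delta f$.

By (11), $\partial_\Xi f_j[Z]$ is $\sqrt n$ times the sample covariance of $Y-B_j^TX$ and $v_j^TX$. The variables $v_j^TX$, $j>u$, are independent of each other and of $(Y,\Gamma^TX)$. So $U$ is block diagonal with blocks $\omega_j\Psi_j$. Substituting the first term of (11) yields (5). ∎

### E. Proofs for Section 3

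*Proof of Proposition 3.1.* Let $\mathcal H$ be the set of polynomials vanishing on $\mathcal T\cdot\mathcal M$. For a matrix $A$, define
$$(\partial_Ah)(x)=\frac{d}{dt}\,h(e^{tA}\cdot x)\Big|_{t=0}.$$
This is a polynomial in $x$, it is linear in $A$, and $[\partial_A,\partial_B]=-\partial_{[A,B]}$. Thus $\mathfrak g=\{A:\partial_A\mathcal H\subseteq\mathcal H\}$ is a Lie algebra. By (i), it contains $I$.

Suppose the conclusion fails. Then there is a proper subset $Q\subset\{1,\dots,p\}$ containing 1 with the following property: for a non-null set of $\theta$, we have $x(\theta)\in\Lambda\cdot\mathcal M$ for some $\Lambda\in\mathcal T$ with $\{i:\lambda_i=1\}=Q$.

Take such a $\theta$, let $i\in Q$ and $j\notin Q$, and put $K=E_{ij}-E_{ji}$. By (i), the curves $e^{tK}\cdot x(\theta)$ and $e^{t\Lambda K\Lambda^{-1}}\cdot x(\theta)$ lie in $\mathcal T\cdot\mathcal M$. Since
$$\Lambda K\Lambda^{-1}=\lambda_j^{-1}E_{ij}-\lambda_jE_{ji},\qquad \lambda_j\ne1,$$
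the two generators span the same space as $E_{ij}$ and $E_{ji}$. Hence $\partial_{E_{ij}}h$ and $\partial_{E_{ji}}h$ vanish at $x(\theta)$ for every $h\in\mathcal H$. By analyticity they vanish on all of $\mathcal M$.

For any $D\in\mathcal T$, the polynomial $x\mapsto h(D\cdot x)$ also belongs to $\mathcal H$, and $DE_{ij}D^{-1}$ is a nonzero multiple of $E_{ij}$. Applying the preceding conclusion to this polynomial shows that $\partial_{E_{ij}}h$ vanishes on $D\cdot\mathcal M$. Thus $E_{ij}\in\mathfrak g$, and likewise $E_{ji}\in\mathfrak g$, for all $i\in Q$ and $j\notin Q$.

Commutators of these matrices give all the remaining off-diagonal $E_{kl}$ and the differences $E_{ii}-E_{jj}$. Since $I\in\mathfrak g$, every matrix belongs to $\mathfrak g$.

Finally, write an invertible $g$ in polar form as $e^AR$, with $R$ orthogonal. For $x\in\mathcal M$ and $h\in\mathcal H$, all derivatives at 0 of the analytic function $t\mapsto h(e^{tA}R\cdot x)$ vanish. So $h(g\cdot x)=0$, contradicting (ii). ∎

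*Proof of Corollary 3.2.* The unscaled model is described by $s$ mutually orthogonal subspaces and $s$ eigenvalues. Its dimension is at most $\binom p2-\sum_i\binom{m_i}2+s$, so its codimension among symmetric matrices is at least $\sum_i\{m_i(m_i+1)/2-1\}\ge q$.

Scaling adds at most $q-1$ dimensions, so a nonzero polynomial vanishes on the scaled model. The linear transforms of the model fill the open cone of positive definite matrices, on which this polynomial cannot vanish identically. Proposition 3.1 applies. ∎
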